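# Speed Limits of Look-Ahead Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) corrects the input of a repeated task by filtering the error recorded on the previous trial. The filter is *pure look-ahead* if it is built from gains and time advances alone, as the proportional, phase-lead and gradient laws are. This paper asks how fast such learning can converge when one guarantee must cover every trial length. For a known scalar rational plant that is stable, minimum-phase and free of delay, the answer comes from a $d\times d$ matrix $\Gamma$, where $d$ is the order of the plant. The best fixed law reduces the error norm by the factor $\|\Gamma\|$ per trial. If complex gains may be changed between trials, the best asymptotic factor is the spectral radius of $\Gamma$, an explicit product of pole–zero distances. For a real plant, real gains reach that factor exactly when an even number of real poles lies between consecutive real zeros; otherwise their limit is a larger number, given by a minimax formula. Each scheduled limit is attained by one schedule whose error norm never exceeds its initial value. The rates are asymptotic, and no bound is placed on the gains or on the number of advances.

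## INTRODUCTION

In ILC a machine performs the same task many times, and each trial yields a record of $N$ error samples. A learning matrix $\mathbf L$ turns the record into a correction of the input, which passes through the plant $\mathbf P$. The error is therefore multiplied by $\mathbf F=\mathbf I-\mathbf P\mathbf L$ on each trial. The plant matrix is lower Toeplitz. Following Koscielniak [1], we take $\mathbf L$ to be upper Toeplitz, that is, a weighted sum of lifts (time advances).

Most convergence theory decides whether a given law works; see the survey [2]. The unit-circle test for causal laws is treated in [3]. Noncausal laws are harder, because data are lost at the ends of the record. Owens, Hätönen and Daley [4] found a sufficient unit-circle condition for gradient learning with an inexact model. Zero padding is used in [5] to restore Toeplitz structure, and further finite-time criteria appear in [6]. For a law with $M$ lifts, Ref. [1] proposes $M+1$ unit-circle tests, and finds in its example that lifts shrink the convergence domain. This suggests a question that I have not seen posed: what is the best that lifts can do? Two-sided filters can invert a minimum-phase plant outright, so the question is specific to the look-ahead class.

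*For stable minimum-phase plants without delay, this work finds the best rate of a fixed look-ahead law* (Theorem 1). *It then finds the best asymptotic rate when the law may change from trial to trial* (Theorem 2, the main result). The improvement over classical acceleration can be large. For a double pole at $0.9$, gradient learning with Chebyshev steps [7] asymptotically needs about 420 trials per tenfold reduction of the error. The best schedule needs 11.

Several tools are borrowed. Theorem 1 joins the positivity idea of [4] to Sarason's interpolation theorem [8], used as in sensitivity minimization [9]. Its last part is a finite-trial analogue of a result on time-varying feedback [10]. Parity conditions and interpolation of logarithms are familiar from stabilization by stable controllers [11, 12]. The new steps are the solution of the interpolation problem for long products, and the removal of the modes that such products develop at the ends of the trial.

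### Plants and laws

Unless stated otherwise, the plant is

$$
P(z)=\sum_{t\ge0}p_tz^{-t}=A\,\frac{b(z)}{c(z)},\qquad b(z)=\prod_{i=1}^d(z-z_i),\qquad c(z)=\prod_{j=1}^d(z-B_j).
$$

Here $A\ne0$, $d\ge1$, and $b,c$ are coprime with all roots in $|z|<1$. Coefficients may be complex, as in baseband models of RF cavities. A *law* is a polynomial $L(z)=\sum_{q\ge0}\alpha_qz^q$. The $N\times N$ matrices are $\mathbf P=(p_{i-j})$ and $\mathbf L=(\alpha_{j-i})$, and the z-operator is $F=1-PL$.

A *schedule* is a list of laws, chosen independently of $N$ and of the error. With the Euclidean operator norm, put

$$
g(L_1,\dots,L_n)=\sup_N\|\mathbf F_n\cdots\mathbf F_1\|,\qquad V_n=\inf_{L_1,\dots,L_n} g(L_1,\dots,L_n).
$$

A law is *monotone* if $g(L)\le1$. Since $V_{n+m}\le V_nV_m$, the limit $\lim V_n^{1/n}$ exists and equals $\inf V_n^{1/n}$.

Let $\mathcal A$ be the set of functions analytic on a neighbourhood of the closed unit disc. Their Taylor polynomials converge uniformly on the circle, so admitting laws from $\mathcal A$ does not change $V_n$. We admit them from now on.

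### Toeplitz matrices

Let $a$ be a function on the unit circle with Fourier coefficients $a_k$ and maximum modulus $\|a\|_\infty$. The matrix $T(a)=(a_{i-j})_{i,j\ge0}$ acts on the Hardy space $H^2$ by $h\mapsto[ah]_+$, where $[\cdot]_+$ keeps the nonnegative powers of $z$. Its leading $N\times N$ block is $T_N(a)$.

We use two standard facts [13]. First, $\|T(a)\|=\|a\|_\infty$. Second, $T(a)T(a')=T(aa')$ if $a$ has no positive powers or $a'$ has no negative powers. Consequently $T(P)^{-1}=T(1/P)$, and

$$
T(F)=I-T(P)T(L),\qquad K:=I-T(L)T(P)=T(P)^{-1}T(F)T(P).\tag{1}
$$

The transpose $\mathbf F^{\rm T}$ is the leading block of $K$. Reversing the order of the samples turns $\mathbf F$ into $I-T_N(P)T_N(L)$. Thus $K$ describes the start of the trial and $T(F)$ describes its end.

## Z-OPERATORS

### Middle and ends of the trial

To a schedule we attach

$$
\Phi=F_1\cdots F_n,\qquad X=T(F_n)\cdots T(F_1),\qquad X'=T(F_1)\cdots T(F_n).
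$$

Put $\chi=\|P\|_\infty\|1/P\|_\infty$.

**Lemma 1.** *For every schedule,*

$$
\|\Phi\|_\infty\le\liminf_{N\to\infty}\|\mathbf F_n\cdots\mathbf F_1\|,\qquad
\limsup_{N\to\infty}\|\mathbf F_n\cdots\mathbf F_1\|\le\|X\|+\chi\|X'\|.
$$

*Proof.* Suppose first that $P$ and the $L_k$ have finitely many Fourier coefficients. All matrices are then banded, so each end of the trial affects only a bounded number of rows of the product. For large $N$, the first $\lfloor N/2\rfloor$ rows are rows of $(K_1\cdots K_n)^{\rm T}$. The others, after reversal, are rows of $X$. Hence the norm is at most $\|X\|+\|K_1\cdots K_n\|$. On vectors supported far from both ends, the product acts as a convolution whose norm is $\|\Phi\|_\infty$.

Truncating the Fourier series changes each of these norms by an amount that tends to zero uniformly in $N$. Both bounds therefore hold in general. Finally, $K_1\cdots K_n=T(P)^{-1}X'T(P)$ by (1). ∎

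### Interpolation property

Define

$$
c^*(z)=\prod_j(1-\bar B_jz),\qquad C=c/c^*,\qquad f=CF=C-\frac{Ab}{c^*}L.
$$

On the circle $|C|=1$, so $|f|=|F|$. The map $L\mapsto f$ is a bijection from $\mathcal A$ onto

$$
\mathcal I=\{f\in\mathcal A:\ f\equiv C \bmod b\}.
$$

The congruence means that $f-C$ vanishes at the $z_i$, with their multiplicities. For a real plant, real laws correspond to $f$ with real coefficients.

Let $\mathcal M=H^2\ominus bH^2$, a space of dimension $d$. Let $\Gamma$ be the compression of $T(C)$ to $\mathcal M$. Its eigenvalues are the numbers $C(z_i)$, and $\Gamma^*$ is the restriction of $T(\bar C)$ to $\mathcal M$. With $[z,x]=|z-x|/|1-\bar xz|$ denoting the pseudo-hyperbolic distance, its norm and spectral radius are

$$
\rho=\|\Gamma\|,\qquad r=\max_i|C(z_i)|=\max_i\prod_{j=1}^d[z_i,B_j].\tag{2}
$$

Sarason's theorem [8] states that the least value of $\|f\|_\infty$, over bounded analytic $f\equiv C\bmod b$, is $\rho$. The minimizer $f_*$ is unique, and is a constant times a Blaschke product of degree at most $d-1$. The function $C$ is an interpolant of norm one and degree $d$, so it is not the minimizer. Therefore $0<r\le\rho<1$.

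Let $L_*$ be the law corresponding to $f_*$. By uniqueness it is real when $P$ is real. The number $\rho$ also occurs in prediction theory, as the Helson–Szegő cosine between past and future for the spectral density $|P|^{-2}$ [14].

## FIXED LEARNING

**Theorem 1.** *Let $P$ be as in "Plants and laws".*

*(a) A law is monotone if and only if $\|F\|_\infty\le1$. In that case $g(L)=\|F\|_\infty$.*

*(b) $V_1=\rho$. The only minimizer in $\mathcal A$ is $L_*$, which is rational of degree at most $d-1$. Any law repeated $n$ times has $g\ge\rho^n$.*

*(c) The minimum of $\|\mathbf I-\mathbf P\boldsymbol\Lambda\|$ over all upper triangular $N\times N$ matrices $\boldsymbol\Lambda$ tends to $\rho$ as $N\to\infty$.*

### Convergence test

Lemma 1 gives $g(L)\ge s:=\|F\|_\infty$. Suppose $s<1$. Then $PL$ has winding number zero on the circle. So has $P$, and hence $L$ has no zero in the closed disc. It follows that $T(L)T(P)=Y^{-1}$, where $Y=T(1/(PL))$.

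With $\gamma=1/(1-s^2)$, expansion of the squares gives

$$
\|(Y-1)x\|^2-s^2\|Yx\|^2=(1-s^2)\big(\|(Y-\gamma)x\|^2-s^2\gamma^2\|x\|^2\big).\tag{3}
$$

The same identity holds for scalars. Since $|1/(PL)-1|\le s/|PL|$ on the circle, it gives $|1/(PL)-\gamma|\le s\gamma$ there. Hence $\|Y-\gamma\|\le s\gamma$. Now (3) gives $\|K\|=\|I-Y^{-1}\|\le s$, and so $g(L)\le s$.

If $s=1$, apply this to $(1-t)L+tL_*$ and let $t\downarrow0$. This proves (a). Its sufficiency statement is in substance that of [4].

### Fastest law

By (a), $g(L_*)=\rho$. Every other law has $g(L)\ge\|f\|_\infty>\rho$, and Lemma 1 gives the bound for repetitions.

Write $f_*=u/v$, with polynomials of degree at most $d-1$. Then $L_*=(cv-c^*u)/(Abv)$. The numerator has degree at most $2d-1$ and is divisible by $b$. This proves (b).

### Gains that vary within the trial

The minimum in (c) is at most $\rho$, by (b). For the lower bound, reverse the samples and label them $-k,\dots,N-1-k$, where $k=\lfloor N/2\rfloor$. Regard them as Fourier coefficients, and let $\Pi$ be the projection onto this window. The plant becomes $\Pi P\Pi$, and $\boldsymbol\Lambda$ becomes lower triangular.

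Choose a unit vector $u\in\mathcal M$ with $\|\Gamma^*u\|=\rho$. Put $y=\bar Cu$ and $h=\bar Py$. Since $CPH^2\subset bH^2$, the function $h$ has only negative powers. Define

$$
y_N=\Pi\bar P^{-1}\Pi h,\qquad x_N=[y_N]_+ .
$$

Then $y_N\to y$. By triangularity, $(\Pi P\Pi)^*y_N=\Pi h$. The vector $\boldsymbol\Lambda x_N$ has no negative powers, so it is orthogonal to $\Pi h$. Therefore

$$
\langle(I-\Pi P\Pi\boldsymbol\Lambda)x_N,y_N\rangle=\|x_N\|^2 .
$$

For every $\boldsymbol\Lambda$ the norm is thus at least $\|x_N\|/\|y_N\|$, which tends to $\|\Gamma^*u\|=\rho$. This proves (c). ∎

## SCHEDULED LEARNING

We treat two cases together. In the *complex case* the gains are unrestricted, and we set $m=0$. In the *real case* the plant and the gains are real, and $V_n$ is the infimum over real laws. We then let $I_1,\dots,I_m$ be those open intervals between consecutive distinct real zeros of $P$ that contain an odd number of poles, counted with multiplicity. These are the intervals at whose ends $C$ has opposite signs. Define

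$$
R=\inf_{\nu_1,\dots,\nu_m}\ \max_i\ |C(z_i)|\exp\Big(\sum_{l=1}^m\int\log\frac1{[z_i,x]}\,d\nu_l(x)\Big),\tag{4}
$$

where $\nu_l$ runs over the finitely supported probability measures on $I_l$. If $m=0$, then $R=r$. If $m>0$, then $R>r$, because $[z_i,x]$ is bounded away from one on each $I_l$.

**Theorem 2.** *Let $P$ be as in "Plants and laws". In both cases,*

$$
V_n\ge R^n\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}V_n^{1/n}=R.
$$

*There is one infinite schedule of polynomial laws, real in the real case, such that*

$$
g(L_1,\dots,L_n)\le1\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}g(L_1,\dots,L_n)^{1/n}=R.
$$

The proof first solves the problem for the middle of the trial. It then locates the modes at the two ends and removes them.

### Middle of the trial

**Lemma 2.** *Every schedule of length $n$ has $\|\Phi\|_\infty\ge R^n$. For each $\sigma>R$, some schedule, of some length $n$, has $\|\Phi\|_\infty<\sigma^n$.*

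*Proof.* Given points $x_{kl}\in I_l$ for $1\le k\le n$, put

$$
\Theta_k=\prod_{l=1}^m\frac{z-x_{kl}}{1-x_{kl}z},\qquad a=\max_i\prod_{k=1}^n\left|\frac{C(z_i)}{\Theta_k(z_i)}\right| .
$$

Empty products equal one. Measures with rational weights suffice in (4), by continuity. So $R$ is the infimum of $a^{1/n}$ over all $n$ and all choices of points.

For the lower bound, take any schedule. In the real case $f_k$ has opposite signs at the ends of $I_l$, so it has a zero $x_{kl}\in I_l$. In either case $\prod_kf_k/\Theta_k$ lies in $\mathcal A$ and has modulus $|\Phi|$ on the circle. The maximum principle gives $\|\Phi\|_\infty\ge a\ge R^n$.

For the upper bound, choose points with $a<\sigma^n$. The function $C/\Theta_k$ is analytic and nonzero near each $z_i$. In the real case it has one sign at all real $z_i$, and we make that sign positive by replacing $\Theta_k$ with $-\Theta_k$ if necessary.

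Hermite interpolation of local logarithms gives a polynomial $h_k$ with $e^{h_k}\equiv C/\Theta_k\bmod b$. In the real case we use real logarithms at real zeros and conjugate branches at conjugate zeros, so that $h_k$ is real. Thus $f_k=\Theta_ke^{h_k}$ belongs to $\mathcal I$.

Let $H=\sum_kh_k$, and let $q_t$ be the polynomial of degree below $d$ with

$$
q_t\equiv Ce^{tH}\bmod b .
$$

Since $|e^{H(z_i)}|\le a$, its interpolation data are $O(t^{d-1}a^t)$. The same bound holds for $\|q_t\|_\infty$.

Run the block $f_1,\dots,f_n$ a total of $t$ times, and finish with the single function $q_te^{-tH}$, which also lies in $\mathcal I$. The product of these $nt+1$ functions is $q_t\prod_k\Theta_k^t$. Its maximum modulus is $O(t^{d-1}a^t)$, which is less than $\sigma^{nt+1}$ for large $t$. ∎

### Modes at the ends

A small $\Phi$ is not yet enough. For one law, (1) excludes eigenvalues of modulus above $\|F\|_\infty$. For a product of different laws, $X$ need not be Toeplitz and that argument fails.

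**Lemma 3.** *Let $s>\|\Phi\|_\infty$. There is a finite-dimensional space $E\subset\mathcal A$ such that $\|ZX^t\|=O(s^t)$ for every bounded operator $Z$ that vanishes on $E$. In the real case $E$ has a real basis. The same holds for $X'$.*

*Proof.* For $h\in H^2$, the projection $[Fh]_+$ removes the principal parts of $Fh$ at the poles $B_j$. Hence $T(F)h=Fh-q/c$ for a polynomial $q$ of degree below $d$. By induction,

$$
Xh=\Phi h-w,\qquad w\in\operatorname{span}\{z^jF_n\cdots F_{k+1}/c:\ 0\le j<d,\ 1\le k\le n\}.\tag{5}
$$

Every such $w$ is analytic near the unit circle.

Applying $[\cdot]_+$ to (5) shows that $X-T(\Phi)$ has finite rank. Since $\|T(\Phi)\|<s$, the spectrum of $X$ in $|\lambda|\ge s$ consists of finitely many eigenvalues of finite algebraic multiplicity. Let $E$ be their spectral subspace. On the complementary spectral subspace the spectral radius is below $s$, which gives the estimate. In the real case $E$ is invariant under conjugation of coefficients.

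It remains to show that $E\subset\mathcal A$. Suppose $|\lambda|\ge s$ and $(\lambda-X)h=h'\in\mathcal A$. By (5),

$$
h=\frac{h'-w}{\lambda-\Phi}
$$

just inside the circle. The right side is analytic across the circle, so $h\in\mathcal A$. Induction along Jordan chains, starting from $h'=0$, completes the proof. The order of the factors played no part, so the argument also applies to $X'$. ∎

### Removal by Euclid's algorithm

**Lemma 4.** *Every finite-dimensional space $E\subset\mathcal A$ is annihilated by a finite product of operators $T(F)$. The laws can be real if $P$ is real and $E$ has a real basis.*

*Proof.* The matrices $T(P)$ and $T(1/P)$ are upper triangular with absolutely summable rows. They therefore preserve $\mathcal A$, and they do not raise the degree of a polynomial.

Let $0\ne v\in\mathcal A$ have $k$ zeros in the closed disc, counted with multiplicity. Put $y=T(1/P)v$. Let $y_0$ be the polynomial of degree below $k$ that interpolates $y$ at those zeros, with $y_0=0$ if $k=0$. Then

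$$
L=\frac{y-y_0}{v}
$$

belongs to $\mathcal A$, and

$$
T(F)v=T(P)(y-Lv)=T(P)y_0 .
$$

The result is a polynomial of degree below $k$. Either it is zero, or it has fewer zeros than $v$. At most $k+1$ such steps annihilate $v$, and real data give real laws.

Apply this to the first vector of a basis of $E$, then to the image of the second, and so on. ∎

### Assembly of the schedule

Lemmas 1 and 2 give $V_n\ge R^n$. In particular $R\le\rho<1$. Now fix $R<\sigma_1<\sigma_2<\sigma<1$.

*Long trials.* Take a block of $n$ laws with $\|\Phi\|_\infty<\sigma_1^n$. Lemmas 3 and 4 supply finite products $Z,Z'$ of operators $T(F)$ with

$$
\|ZX^t\|+\|Z'X'^{\,t}\|=O(\sigma_1^{nt}).
$$

Let a tilde denote a product with its factors in reverse order. Form the schedule that runs $\tilde Z'$, then $t$ copies of the block, then $Z$. Its two operators in Lemma 1 are

$$
ZX^t\tilde Z'\qquad\text{and}\qquad Z'X'^{\,t}\tilde Z,
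$$

and both have norm $O(\sigma_1^{nt})$. Its length $n_1$ is $nt$ plus a constant. Fix $t$ large. Lemma 1 then gives an $N_0$ such that the matrix product has norm at most $\sigma_2^{n_1}$ for every $N>N_0$.

*Short trials.* Repeat this schedule $u$ times, and append $N_0$ trials with the constant law $L=1/A$. For that law $\mathbf F$ is strictly lower triangular. The whole product therefore vanishes if $N\le N_0$. If $N>N_0$, its norm is at most

$$
\|1-P/A\|_\infty^{N_0}\,\sigma_2^{un_1}.
$$

For large $u$ this is less than $\sigma^{un_1+N_0}$. The strict inequality survives replacing the laws by long Taylor polynomials. Hence $\lim V_n^{1/n}=R$.

*One schedule.* Choose numbers $1>\tau_0>\tau_1>\cdots$ tending to $R$, with $\tau_0>\rho$. For each $j$ choose a polynomial schedule $S_j$ of length $\ell_j$ with $g(S_j)<\tau_j^{\ell_j}$. By Theorem 1, $S_0$ may be a single law. Let $D_j\ge1$ bound $g$ on all initial segments of $S_j$.

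Run $S_0$ repeatedly, then $S_1$ repeatedly, and so on. Leave $S_j$ at a total trial count $N_j$ so large that

$$
g(L_1,\dots,L_{N_j})\le\tau_j^{N_j+\ell_{j+1}}/D_{j+1}.
$$

This is possible because $g(S_j)<\tau_j^{\ell_j}$. Submultiplicativity gives $g(L_1,\dots,L_n)\le\tau_j^n$ for $N_j\le n\le N_{j+1}$. The bound $\tau_0^n$ holds for $n\le N_0$, where $N_0$ now denotes the first of these counts. This proves Theorem 2. ∎

## ONE-POLE PLANT

The example of [1] is $P=Az/(z-B)$; take $A,B$ real and $0<|B|<1$. Here $\Gamma$ is the scalar $C(0)=-B$, so

$$
V_n=|B|^n,\qquad L_*=(1-B^2)/A .
$$

*For this plant the unique best law has no lifts, and no schedule of lifts does better.*

### Truncated tests

The tests of [1] require $|1-P\sum_{p\le q}\alpha_pz^p|\le1$ on the circle for each $q=0,\dots,M$. By Theorem 1(a), under our assumptions the last test alone decides monotonicity.

The others can reject a good law. Take $A=6/5$, $B=-1/2$ and $L=1+z/4$. With $x=\cos\theta$,

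$$
1-|F(e^{i\theta})|^2=\frac{|P|^2}{A}\left(\frac{x^2}{2}+\frac{9x}{10}+\frac{19}{40}\right)>0 .
$$

The law is monotone, although the test $q=0$ fails because $1-P(-1)=-7/5$.

### Other zeros

The assumption on the zeros cannot be dropped. For $P=(1-1/z)/2$ and $L=1-z-z^2-z^3$, the four tested functions are $(z^{-1}+z^q)/2$, and all four tests pass. Yet for $N=4$ the matrix $\mathbf F$ maps $(1,1,1,1)$ to $(2,\frac12,\frac12,\frac12)$. The sum of squares rises from $4$ to $19/4$.

More generally, suppose a stable rational plant has a zero $z_0$ with $1\le|z_0|\le\infty$. The vector $y=(\bar z_0^{-t})_{0\le t<N}$ satisfies $\|\mathbf P^*y\|/\|y\|\to0$. It is therefore asymptotically fixed by every $\mathbf F_k^*$. Since $L=0$ is allowed, $V_n=1$ for all $n$.

## DOUBLE-POLE PLANT

If all zeros are at the origin, then $m=0$ and $R=\prod_j|B_j|$, also for real gains. Consider $P=z^2/(z-B)^2$ with $0<B<1$. In the basis $1,z$,

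$$
\Gamma=\begin{pmatrix}B^2&0\\-2B(1-B^2)&B^2\end{pmatrix},\qquad
\rho=B(1-B^2)+B\sqrt{1-B^2+B^4},\qquad R=B^2 .
$$

### Monotone schedules

*For this plant, every schedule of monotone laws has*

$$
g(L_1,\dots,L_n)\ge\Big(\frac{2B^2}{1+B^4}\Big)^n .
$$

Thus no such schedule reaches the rate $B^2$.

To prove this, let $f\in\mathcal I$ have $\|f\|_\infty\le1$. By Schwarz's lemma,

$$
\frac{f-B^2}{1-B^2f}=z\psi(z),\qquad |\psi|\le1,\qquad\psi(0)=-\frac{2B}{1+B^2}.
$$

The Schwarz–Pick lemma places $\psi(-B)$ in the pseudo-hyperbolic disc of radius $B$ about $\psi(0)$. The rightmost point of that disc is $-B$. So $w=-B\psi(-B)$ has real part at least $B^2$.

Pseudo-hyperbolic discs about $-B^2$ are Euclidean discs with real centres. Hence

$$
|f(-B)|=[w,-B^2]\ge[B^2,-B^2]=\frac{2B^2}{1+B^4}.
$$

Lemma 1 and the maximum principle give $g\ge\prod_k|f_k(-B)|$, as required. ∎

### Comparison

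Here $\chi=(1+B)^2/(1-B)^2$. The table lists asymptotic rates. The two gradient rows are the classical rates for $\mathbf F=\mathbf I-\mu\mathbf P\mathbf P^*$ [7].

| Learning | Factor per trial | Trials per decade, $B=0.9$ | Order as $B\to1$ |
|---|---|---|---|
| Gradient, best fixed step | $(\chi^2-1)/(\chi^2+1)$ | about 150,000 | $(1-B)^{-4}$ |
| Best fixed look-ahead law | $\rho$ | about 2,000 | $(1-B)^{-3}$ |
| Gradient, Chebyshev steps | $(\chi-1)/(\chi+1)$ | about 420 | $(1-B)^{-2}$ |
| Any schedule of monotone laws | at least $2B^2/(1+B^4)$ | at least 104 | at least $(1-B)^{-2}$ |
| Best schedule | $B^2$ | about 11 | $(1-B)^{-1}$ |

## INTERLACED PLANTS

Suppose $P$ is real, with simple real zeros $z_1<\dots<z_d$ and exactly one pole in each gap, where $d\ge2$. This holds when the impulse response is a positive combination of $d$ distinct decaying exponentials.

*For such a plant, real gains give $V_n=\rho^n$ for every $n$, while complex gains achieve the strictly smaller rate $r$.*

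Here $m=d-1$, so $r<R\le\rho$, where $R$ is the rate for real gains. We must show that $R=\rho$.

In the coordinate $\xi=\operatorname{artanh}x$, the integrand of (4) is $-\log\tanh|\xi-\operatorname{artanh}z_i|$. This is convex on each $I_l$, so by Jensen's inequality point masses suffice. Thus

$$
R=\inf_\Theta\max_i|C(z_i)/\Theta(z_i)|,
$$

where $\Theta=\prod_l(z-x_l)/(1-x_lz)$ has one zero in each gap. The minimizer $f_*$ also vanishes in each gap. Its degree is at most $d-1$, so $f_*=\pm\rho\,\Theta_*$ for one such product $\Theta_*$.

If $R<\rho$, some $\Theta$ has $|\Theta(z_i)|>|\Theta_*(z_i)|$ for every $i$. Then $\Theta-\Theta_*$ alternates in sign at the $z_i$, and so has $d-1$ distinct zeros in $(-1,1)$. Both products satisfy $\Theta(1/z)=1/\Theta(z)$, so the two also agree at the $d-1$ reciprocal points of the Riemann sphere. They agree at $\pm1$ as well. Two distinct rational functions of degree $d-1$ can agree at no more than $2d-2$ points of the sphere, but we have found $2d$. Hence $R=\rho$. ∎

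## CONCLUSION

For a known stable minimum-phase plant without delay, pure look-ahead learning has exact speed limits that hold uniformly in the trial length. A fixed law is limited by the norm of $\Gamma$, and a complex schedule by its spectral radius. A real schedule obeys (4), which equals the spectral radius when the parity condition holds and equals the norm for interlaced plants. The data lost at the ends of the record do not affect any of these rates.

The schedules constructed here use an exact model and may need very large gains and many lifts. The proof gives no estimate of how soon the limiting rate sets in. That estimate, and the exact limit for schedules of monotone laws, remain open.
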